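# Balancing the Links of an Input Matrix with a Fixed Number of Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a state transition matrix, we ask whether the nonzero entries (links) of a sparse input matrix can be shared evenly among a fixed number of inputs without losing controllability. Suppose the system is controllable with $l$ inputs and $s$ links. It is proven that the system is also controllable with $l$ inputs that each actuate at most $d$ states whenever $s\le d+(l-1)\lceil d/2\rceil$, and that this threshold is exact for all $l$ and $d$. The rewiring takes polynomial time and actuates no new state. We then determine the worst-case cost in sparsity. For $\alpha\ge2$, the limit $d=\lceil\alpha s/(l+1)\rceil$ can be met while the number of links grows by a factor of at most $(\alpha+1-\sqrt{\alpha(\alpha-2)})/2$, and this curve is tight as $l\to\infty$. Finally, if the maximum geometric multiplicity is $k$, the limit $\lceil\frac{2k}{k+1}\cdot\frac sl\rceil$ can be met for every $l\ge k$. This bound is attained for $l=k$, and for no $l\ge k$ can its coefficient be lowered below $2-6/(k+3)$.

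## 1. Introduction

Input selection for large networks has been studied under several costs. The minimal number of inputs is given by a matching formula for structured systems (Liu et al., 2011), and by the maximum geometric multiplicity $k_{\max}$ for a numerical state transition matrix (STM) (Zhou, 2017). Minimizing the number of actuated states is NP-hard, but admits a logarithmic approximation (Olshevsky, 2014). See Ballotta et al. (2026) for a survey.

Zhang and Zhou (2018) considered the sparsest input matrix with a prescribed number $l$ of inputs, for an STM with multiple eigenvalues. They characterized the feasible sparsity patterns by an independent-matching condition, showed that the optimum depends on $l$, and gave approximation algorithms. More recently, Han et al. (2026) minimized the number of inputs under a bound on the controllability index. They treat two models, in which an input may actuate either one state or any number of states.

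These results count inputs, states or links in total. A physical signal source, however, can drive only a limited number of states, and a sparsest input matrix may put almost all of its links on one input. Call the number of states actuated by an input its *fan-out*. With $s$ links the average fan-out is $s/l$, and we ask how close to this average the largest fan-out can be brought. An overloaded input cannot be split, because $l$ is fixed. Nor can its links simply be moved, because the modes of one eigenvalue need distinct inputs. To our knowledge this question has not been studied, and the only available guarantee is the trivial bound $s$, which is $l$ times the average.

The contributions are as follows. Firstly, we show that twice the average is always enough, up to rounding, and we find the exact number of links up to which a given fan-out can be guaranteed. Secondly, we find the worst-case trade-off between fan-out and sparsity. Thirdly, we reduce the factor $2$ to $2k_{\max}/(k_{\max}+1)$ for every number of inputs. Fourthly, we prove the stated lower bounds with symmetric STMs in which every state may be actuated.

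Several ingredients have precedents. Pairing an overloaded column with a light one follows the alias method of Walker (1977), although here the light column must also be copied. The path and replication patterns of Lemma 2 are familiar from combinatorial batch codes (Paterson et al., 2009). Section 4 uses the wrap-around rule of McNaughton (1959). Dau et al. (2013) balanced supports under a different rank requirement, that of generating an MDS code.

Section 2 formulates the problem. Sections 3 and 4 give the upper bounds, Section 5 gives the lower bounds, and Section 6 concludes.

**Notations:** $[n]=\{1,\dots,n\}$, and $\|B\|_0$ is the number of nonzero entries of $B$. For weights $\omega(\cdot)$ and a set $S$, $\omega(S)=\sum_{c\in S}\omega(c)$.

## 2. Problem Formulation and Preliminaries

Consider the plant
$$\dot x(t)=Ax(t)+Bu(t),\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times l}.$$
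A sparsity pattern, or *input configuration*, is written $\bar B=(C_1,\dots,C_l)$. Here $C_j\subseteq[n]$ is the set of states that input $j$ may actuate, and we also call it a column. The configuration has $\sum_j|C_j|$ links and fan-out $\max_j|C_j|$. It is *feasible* if $(A,B)$ is controllable for some real $B$ whose $j$th column is supported in $C_j$ for every $j$.

Assuming that a feasible configuration with $l$ inputs exists, consider two problems:

- **Minimal sparsity controllability problem ($l$-MSCP):** find the least number of links, $s_l(A)$, of such a configuration.
- **Minimal fan-out controllability problem ($l$-MFCP):** find the least fan-out, $d_l(A)$, of such a configuration.

The first is the problem of Zhang and Zhou (2018). Clearly $s_l(A)/l\le d_l(A)\le s_l(A)$. Some states may be forbidden to receive inputs. Our constructions never actuate a new state, so all upper bounds hold under this restriction too.

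Let $\lambda_1,\dots,\lambda_p$ be the distinct eigenvalues of $A$, with geometric multiplicities $k_i$, and let $k_{\max}=\max_ik_i$. Let the columns of $X_i$ form a basis of left eigenvectors for $\lambda_i$. By the PBH test, $(A,B)$ is controllable if and only if every $X_i^{\intercal}B$ has full row rank. Let $H_i$ be the family of $k_i$-subsets of $[n]$ that index linearly independent rows of $X_i$.

A set $h\subseteq[n]$ is *matchable* in $\bar B$ if its states can be assigned to distinct columns containing them.

**Lemma 1 (Zhang and Zhou, 2018, Theorems 1 and 2).** *A configuration is feasible if and only if, for each $i$, some member of $H_i$ is matchable in it. Given the $X_i$, a real input matrix with a given feasible configuration that ensures controllability can be found deterministically in polynomial time.*

**Definition 1.** A configuration $\bar B'$ *$k$-dominates* $\bar B$ if every set of at most $k$ states that is matchable in $\bar B$ is matchable in $\bar B'$.

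This relation is transitive. By Lemma 1, it preserves feasibility when $k\ge k_{\max}$.

**Lemma 2.** *Each of the following operations produces a $k$-dominating configuration.*

- *(Exchange, for any $k$.) For $i\ne j$ and $X\subseteq C_i$, replace $C_i$ by $(C_i\setminus X)\cup C_j$ and $C_j$ by $C_j\cup X$.*
- *(Path.) Replace $k+1$ columns $D_0,\dots,D_k$ by $D_0\cup D_1,\ D_1\cup D_2,\ \dots,\ D_{k-1}\cup D_k$ and $\emptyset$.*
- *(Replication.) Add a state $v$ to $k$ distinct columns, and delete it from one column other than these.*

**Proof.** Fix a matching of at most $k$ states.

After an exchange, a state matched to $i$ lies in at least one of the two new columns, and a state matched to $j$ lies in both. So the two can be matched again.

For the path, some $D_u$ is unused. Assign the state matched to $D_j$ to $D_j\cup D_{j+1}$ if $j<u$, and to $D_{j-1}\cup D_j$ if $j>u$.

For replication, keep the assignments of the states other than $v$. If $v$ is to be matched, there are at most $k-1$ others, so one of its $k$ columns is free. ∎

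In the algorithms below, each column is either *active* or *retired*. The *load* is the total size of the active columns. A column is *overloaded* if its size exceeds the prescribed fan-out $d$.

## 3. Balancing an Input Configuration by Exchanges

### 3.1 A threshold on the number of links

The first algorithm does not use $A$. We allow it $r\ge0$ additional inputs, the main case being $r=0$.

**Algorithm 1: Balancing by exchanges**

1. Append $r$ empty columns to $\bar B$, and make all columns active.
2. While some active column $C_i$ is overloaded:
   - choose a smallest active column $C_j$, and a set $X\subseteq C_i$ with $|X|=d-|C_j|$;
   - perform the exchange, and retire column $j$.

**Theorem 1.** *Let $\bar B$ be feasible, with $l$ inputs and $s$ links. Let $d\ge1$ and $r\ge0$ be integers such that*
$$s\le(r+1)d+(l-1)\lceil d/2\rceil. \tag{1}$$
*Then Algorithm 1 returns, in polynomial time, a feasible configuration with $l+r$ inputs and fan-out at most $d$. In particular, $d=\lceil2s/(l+1)\rceil$ is achievable with $r=0$.*

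**Proof.** Put $c=\lceil d/2\rceil$. Consider an iteration with $|C_j|=a\le d$. The retired column has size at most $d$. The load loses the $a$ links of $C_j$ and the $d-a$ links of $X$, and gains at most $a$ links. It therefore drops by at least $d-a$.

In the first $r$ iterations $a=0$. If the algorithm is still running after them, then
$$\text{load}\le d+(q-1)c, \tag{2}$$
where $q=l$ is the number of active columns. We show that (2) persists as $q$ decreases.

If an active column is overloaded, (2) forces $q\ge2$. The other $q-1$ active columns then have total size less than $(q-1)c$. Hence
$$a\le c-1<d/2. \tag{3}$$
The iteration is thus well defined, and the load drops by at least $d-c+1\ge c$. This restores (2).

Every iteration retires a column, so the algorithm stops with no overloaded column. Up to this point only column sizes have been used. Feasibility follows from Lemmas 1 and 2. ∎

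By comparison, splitting columns among the $r$ additional inputs is guaranteed to work only for $s\le(r+1)d+l-1$.

**Example 1.** Let $A$ be block diagonal with blocks $\mathrm{diag}(1,2,3,4)$ and $A'$. Here $A'$ is lower bidiagonal, with diagonal $1,2,3,4$ and ones below the diagonal. Let $l=2$.

For the eigenvalue $i$, state $i$ and some state of the second block must be matched to different inputs. Thus $s_2(A)=5$, and every sparsest configuration puts states $1,\dots,4$ on the same input. One such configuration is $(\{1,2,3,4\},\{5\})$.

Moving states $1$ and $2$ to the second input destroys controllability. Algorithm 1 with $d=3$ instead returns $(\{3,4,5\},\{1,2,5\})$, which is feasible with unit gains. Hence $d_2(A)=3$, at the cost of one extra link.

Exchanges preserve more than controllability.

**Proposition 1.** *Assume (1), and let $\bar B'$ be the output of Algorithm 1. Every real matrix $B$ with configuration $\bar B$, padded with $r$ zero columns, is a limit of matrices $B'T$, where $B'$ has configuration $\bar B'$ and $T$ is invertible.*

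**Proof.** For a configuration $\bar B$, let $\mathcal Z(\bar B)$ be the closure of the set of products $BT$, with $B$ of configuration $\bar B$ and $T$ invertible. This set is invariant under right multiplication by invertible matrices. It suffices to show that one exchange can only enlarge it.

Write column $i$ of $B$ as $b_i=x+y$, where $x$ is the part supported on $X$. For $\eta\neq0$, set
$$b_j'=b_j+\eta x,\qquad b_i'=y-\eta^{-1}b_j.$$
These columns have the exchanged configuration, and $b_i'+\eta^{-1}b_j'=b_i$. One invertible column operation therefore gives $B$ with $b_j$ replaced by $b_j+\eta x$. Now let $\eta\to0$. ∎

**Remark 1.** Every property that is open in $B$ and invariant under $B\mapsto BT$ thus survives Algorithm 1. Examples are stabilizability, output controllability, and an upper bound on the controllability index. The limit cannot be avoided: if the columns of $B$ have disjoint supports, no product $BT$ has smaller fan-out. Since $T$ may be ill-conditioned, no bound on control energy is claimed.

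### 3.2 The number of additional links

For $\alpha\ge2$, define
$$\beta(\alpha)=\frac{\alpha+1-\sqrt{\alpha(\alpha-2)}}{2}.$$
For instance, $\beta(2)=3/2$ and $\beta(9/4)=5/4$.

**Theorem 2.** *Let $\bar B$ be feasible, with $l$ inputs and $s$ links. Let $\alpha\ge2$, and let $d\ge\alpha s/(l+1)$ be an integer. Then Algorithm 1 with $r=0$ returns a feasible configuration with fan-out at most $d$ and at most $\beta(\alpha)s$ links.*

**Proof.** Condition (1) holds, since $s\le(l+1)d/2$. Suppose there are $u\ge1$ iterations, and let $a_t$ be the size of the smallest active column in iteration $t$. The new column $i$ contains the old column $j$, so $a_1\le\dots\le a_u=:a$. Iteration $t$ adds at most $a_t$ links, so at most $ua$ links are added in total.

Just before the last iteration, the load is at most $s-(u-1)(d-a)$. There are then $l-u+1$ active columns, each of size at least $a$, and one is overloaded. So the load exceeds $d+(l-u)a$. Together these give
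$$s>u(d-2a)+(l+1)a.$$
By (3), $d>2a$. Hence $y=(l+1)a/s$ lies in $[0,1)$, and
$$\frac{ua}{s}\le\frac{a(1-y)}{d-2a}\le\frac{y(1-y)}{\alpha-2y}.$$
With $z=\alpha-2y\in(\alpha-2,\alpha]$, the last expression equals
$$\frac{\alpha-1}{2}-\frac14\left(z+\frac{\alpha(\alpha-2)}{z}\right).$$
The arithmetic-geometric mean inequality gives
$$\sup_{0\le y<1}\frac{y(1-y)}{\alpha-2y}=\beta(\alpha)-1, \tag{4}$$
which proves the theorem. ∎

## 4. Balancing with Bounded Geometric Multiplicities

Algorithm 1 keeps every matchable set matchable, whereas Lemma 1 concerns only sets of at most $k_{\max}$ states. The other two operations of Lemma 2 exploit this.

**Theorem 3.** *Let $k=k_{\max}$, and let $\bar B$ be feasible, with $l$ inputs and $s$ links. If the integer $d$ satisfies*
$$d\ge\frac{2k}{k+1}\cdot\frac sl,$$
*then a feasible configuration with $l$ inputs and fan-out at most $d$ can be computed from $\bar B$ and $k$ in polynomial time.*

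**Proof.** Put $\theta=d/(2k)$. Start with all columns active. We use only the operations of Lemma 2, keep every retired column of size at most $d$, and maintain
$$\text{load}\le(k+1)\theta\cdot(\text{number of active columns}). \tag{5}$$
This holds initially by hypothesis. While an active column is overloaded, apply the first of the following rules that is applicable.

*Rule 1.* If an active column has size in $[(k+1)\theta,d]$, retire it. This preserves (5).

*Rule 2.* If an active column has size $a\le(k-1)\theta$, exchange with an overloaded column as in Algorithm 1, and retire the smaller column. The load drops by at least $d-a\ge(k+1)\theta$, so (5) is preserved.

If neither rule applies, every active column that is not overloaded has size $(k-\epsilon_j)\theta$ with $-1<\epsilon_j<1$. Call these columns *light*.

*Rule 3.* Suppose $k+1$ light columns have $\epsilon_j\ge0$. Let their sizes be $a_0,\dots,a_k\le d/2$, and put
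$$w=\min_{1\le i\le k}(d-a_{i-1}-a_i)\ge0.$$
Apply the path operation to these columns. By an exchange, move $d$ states from an overloaded column into the emptied column. Retire all $k+1$ columns. Then delete $w$ links from the active columns, replicating each in the $k$ path columns. If fewer than $w$ active links remain, do this with all of them and stop.

Every retired column has size at most $d$. If the minimum defining $w$ is attained at $i$, the load drops by
$$\sum_ja_j+d+w=2d+\sum_{j\ne i-1,i}a_j\ge4k\theta+(k-1)^2\theta=(k+1)^2\theta.$$
So (5) is preserved.

*Rule 4.* In the remaining case, at most $k$ light columns have $\epsilon_j\ge0$, and we finish in one step. Let there be $L$ light columns and $M\ge1$ overloaded columns. Let $R\theta>0$ be the total amount by which the latter exceed $d$. Then (5) reads
$$R+(k-1)M\le L+\sum_j\epsilon_j. \tag{6}$$

Suppose first that $L\le k-1$. The right side of (6) is at most $2(k-1)$, which forces $M=1$. There are thus $q\le k$ active columns, and their load is at most
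$$q(k+1)\theta\le(q+1)k\theta=(q+1)d/2.$$
This implies (2), so Algorithm 1 balances the active columns.

Now suppose that $L\ge k$. Light column $j$ has room for $(k+\epsilon_j)\theta$ further states. We claim that
$$\sum_j\min(k+\epsilon_j,R)\ge kR. \tag{7}$$
This is clear if at least $k$ light columns satisfy $k+\epsilon_j\ge R$. Otherwise exactly $k-m$ of them do, for some $1\le m\le k$. Let $E$ be the sum of $\epsilon_j$ over the other $L-k+m$ light columns.

These other columns have the smallest values of $\epsilon_j$. Hence at most $m$ of their values are positive, and $E\le m$. Moreover, (6) gives
$$R\le L+(k-m)+E-(k-1)=L+1-m+E.$$
The left side of (7) minus its right side is therefore
$$k(L-k+m)+E-mR\ \ge\ (k-m)(L-k)+(m-1)(m-E)\ \ge\ 0,$$
which proves the claim.

Select $P=R\theta$ links whose deletion leaves every overloaded column with size $d$. Form a list in which light column $j$ appears $\min(d-|C_j|,P)$ times consecutively. By (7), the list has at least $kP$ entries. Replicate the $t$th selected link in the columns at positions $t,t+P,\dots,t+(k-1)P$. These $k$ columns are distinct, and no light column exceeds its room. No overloaded column remains.

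Each of Rules 1–3 retires a column, so there are at most $l$ rounds. The result $k$-dominates $\bar B$, and is feasible by Lemma 1. ∎

**Corollary 1.** *With $k=k_{\max}$, for every $l$ for which a feasible configuration exists,*
$$\left\lceil\frac{s_l(A)}{l}\right\rceil\le d_l(A)\le\left\lceil\frac{2k}{k+1}\cdot\frac{s_l(A)}{l}\right\rceil. \tag{8}$$
*Moreover, a $\rho$-approximate solution of the $l$-MSCP can be converted in polynomial time into a feasible configuration with $l$ inputs and fan-out at most $\lceil\frac{2k}{k+1}\rho\,d_l(A)\rceil$.*

**Proof.** Apply Theorem 3, and use $s_l(A)\le l\,d_l(A)$. ∎

**Remark 2.** Any approximation algorithm for the $l$-MSCP thus gives one for the $l$-MFCP without additional inputs. For example, the two-stage algorithm of Zhang and Zhou (2018) gives the ratio $O(k_{\max}\log n)$. Real gains are then supplied by Lemma 1.

## 5. Tightness of the Bounds

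### 5.1 A family of symmetric systems

Fix positive integers $k\le l$, $a$ and $b$. Take disjoint sets $V_0,\dots,V_{l-1}$, called *classes*, with $|V_0|=b$ and $|V_i|=a$ for $i\ge1$. The classes with $i\ge1$ are called *ordinary*. Let $\mathcal H$ consist of all $k$-sets that meet each class at most once. Choose distinct reals $\lambda_h$ for $h\in\mathcal H$.

For each element $v$ of a class, let $A_v=Q_v\Lambda_vQ_v^{\intercal}$. Here $\Lambda_v=\mathrm{diag}(\lambda_h:h\ni v)$, and $Q_v$ is orthogonal with no zero in its first row. Let $A(k,l,a,b)$ be the block diagonal matrix with blocks $A_v$. It is symmetric, and all its eigenvalues have multiplicity $k$. No state is forbidden.

For an input matrix $B$, let $N(v)$ be the set of inputs that actuate some state of block $v$. Column $j$ of $B$ has at least $|\{v:j\in N(v)\}|$ nonzero entries.

**Lemma 3.** *Let $A=A(k,l,a,b)$.*

*(i) If $(A,B)$ is controllable, with any number of inputs, then any $t\le k$ elements from distinct classes satisfy $|\bigcup N(v)|\ge t$.*

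*(ii) $s_l(A)=b+(l-1)a$.*

**Proof.** The eigenspace of $\lambda_h$ has a basis $X_h$ with one vector in each block $v\in h$. The corresponding row of $X_h^{\intercal}B$ is supported in $N(v)$. These rows are independent by the PBH test. Any $t\le k$ elements from distinct classes extend to some $h\in\mathcal H$, which gives (i).

By (i), every block needs a link. Conversely, give each class its own input, and join that input to the first state of each of its blocks. Each row of $X_h^{\intercal}B$ then has one nonzero entry, and these entries lie in distinct columns. This proves (ii). ∎

### 5.2 The minimal number of inputs

**Lemma 4.** *Let $A=A(l,l,a,b)$. Suppose $(A,B)$ is controllable, where $B$ has $l+r$ inputs and fan-out at most $d$. Then there is an integer $u\ge0$ such that*
$$(u+r+1)d\ge b+2ua\qquad\text{and}\qquad\|B\|_0\ge s_l(A)+ua.$$

**Proof.** Initially all classes and inputs are unmarked. As long as an unmarked ordinary class has an element $v$ with exactly one unmarked input in $N(v)$, mark that class and that input. Call $v$ the representative of the class.

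There are always equally many marked classes and marked inputs, and at most $l-1$ of each. All inputs of the representatives are marked. Applying Lemma 3(i) to the representatives and one further element shows that every element of an unmarked class, including $V_0$, has an unmarked input.

Suppose $u$ ordinary classes are unmarked at the end. Then $u+r+1$ inputs are unmarked, and every element of these $u$ classes has at least two of them. Counting the links of the unmarked inputs gives the first inequality. Counting all links gives the second. ∎

**Theorem 4.** *The following statements hold with symmetric STMs that have $k_{\max}=l$ and no forbidden states.*

*(a) For all $l,d\ge1$ and $r\ge0$, there is an $A$ with*
$$s_l(A)=(r+1)d+(l-1)\lceil d/2\rceil+1\qquad\text{and}\qquad d_{l+r}(A)>d.$$
*Thus (1) is exact. For $r=0$ and even $d$, this $A$ attains the upper bound in (8).*

*(b) Let $\alpha\ge2$ be rational, and let $\beta'<\beta(\alpha)$. For all sufficiently large $l$, there is an $A$ for which $d=\alpha s_l(A)/(l+1)$ is an integer, and every feasible configuration with $l$ inputs and fan-out at most $d$ has more than $\beta's_l(A)$ links.*

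**Proof.** (a) Take $A(l,l,a,b)$ with $a=\lceil d/2\rceil$ and $b=(r+1)d+1$. The first inequality of Lemma 4 fails for every $u\ge0$. For $r=0$ and even $d$, the upper bound in (8) is $\lceil d+2/(l+1)\rceil=d+1$.

(b) By (4), there is a rational $y\in(0,1)$ with $1+y(1-y)/(\alpha-2y)>\beta'$. Choose a positive integer $t$ such that $a=yt$ and $d=\alpha t$ are integers. Put $b=(l+1)t-(l-1)a$, so that $A=A(l,l,a,b)$ has $s_l(A)=(l+1)t$.

Lemma 4 with $r=0$ gives $u\ge(b-d)/(d-2a)$. Hence
$$\frac{\|B\|_0}{s_l(A)}\ge1+\frac{y}{\alpha-2y}\cdot\frac{l+1-(l-1)y-\alpha}{l+1}.$$
The right side tends to $1+y(1-y)/(\alpha-2y)$ as $l\to\infty$. ∎

### 5.3 An arbitrary number of inputs

One might expect the imbalance to vanish when there are many more inputs than controllability requires. A weighted form of the marking argument shows that it does not.

**Theorem 5.** *Let $l\ge k\ge1$ and $K=\lceil k/2\rceil$. There are symmetric STMs with $k_{\max}=k$, no forbidden states and arbitrarily large $s_l(A)$, such that*
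$$\frac{d_l(A)}{s_l(A)/l}\ge\frac{2Kl}{l(K+1)+K-1}\ge2-\frac{6}{k+3}.$$

**Proof.** For a positive integer $t$, take $A=A(k,l,a,b)$ with $a=Kt$ and $b=(2K+l-1)t$. Then $s_l(A)=t\,(l(K+1)+K-1)$. Let $(A,B)$ be controllable, with $l$ inputs and fan-out $d$. We show that $d\ge2a$.

We again mark classes and inputs, and now also give them weights $\omega$. A *candidate* is an element $v$ of an unmarked ordinary class with exactly one unmarked input $c\in N(v)$. Its *value* is $1+\omega(N(v)\setminus\{c\})$.

While some candidate has value at most $K$, take one of least value and call it $v_c$. Mark its class and the input $c$, and give both this value as their weight. At the end, give weight $K$ to all unmarked inputs and unmarked ordinary classes.

Weights are assigned in nondecreasing order. Indeed, an element that becomes a candidate when $c$ is marked has value greater than $\omega(c)$, and the values of the surviving candidates do not change.

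For a marked input $c$, define recursively
$$T_c=\{c\}\cup\bigcup_{c'\in N(v_c)\setminus\{c\}}T_{c'}.$$
By induction, $|T_c|\le\omega(c)$, and $N(v_{c'})\subseteq T_c$ for every $c'\in T_c$.

Suppose that, at some stage, an element $v$ of an unmarked class has only marked inputs. Put $T=\bigcup_{c\in N(v)}T_c$. The element $v$ and the elements $v_c$ with $c\in T$ come from $|T|+1$ distinct classes, and all their inputs lie in $T$. Lemma 3(i) forces $|T|\ge k$, so
$$\omega(N(v))\ge k\ge2K-1. \tag{9}$$

Now let $v$ belong to an ordinary class of weight $\omega_i$. Consider the moment just before this class receives its weight. Every input that is then unmarked ends with weight at least $\omega_i$, and every candidate has value at least $\omega_i$. There are three cases.

- If $v$ has no unmarked input, then (9) applies.
- If $v$ has exactly one, its marked inputs have total weight at least $\omega_i-1$.
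- If $v$ has two or more, these alone have total weight at least $2\omega_i$.

In every case $\omega(N(v))\ge2\omega_i-1$. Likewise, at the end each $v\in V_0$ either has an unmarked input or satisfies (9). So $\omega(N(v))\ge K$ for $v\in V_0$.

There is one more unmarked input than there are unmarked ordinary classes. The total weight of the inputs is therefore $\Omega=\sum_i\omega_i+K$. Counting links with these weights gives
$$d\,\Omega\ \ge\ \sum_v\omega(N(v))\ \ge\ a\bigl(2(\Omega-K)-(l-1)\bigr)+bK\ =\ 2a\Omega.$$
Thus $d\ge2Kt$, which is the first inequality of the theorem.

Since $l\ge2K-1$, we have $(K-1)/l<1/2$. The ratio is therefore at least $2K/(K+3/2)\ge2-6/(k+3)$. ∎

## 6. Conclusions

With a fixed number of inputs, a controllable system can always be rewired so that no input actuates more than twice the original average number of states, rounded up. This can be done with at most half as many links again, and without actuating a new state. We have determined the exact threshold on the number of links, and the worst-case trade-off between fan-out and sparsity as $l\to\infty$.

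For maximum geometric multiplicity $k$, the best coefficient in (8) that is valid for all $l$ is $2k/(k+1)$. For each individual $l>k$, it lies between $2-6/(k+3)$ and $2-2/(k+1)$, and its exact value remains open when $k\ge2$. Another further topic is the control energy needed by balanced configurations with bounded gains.
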